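\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\def\bar{\overline}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Sol}{\mathcal S}
\newcommand{\C}{\mathcal C}
\newcommand{\V}{\mathcal V}
\newcommand{\Lag}{\mathcal L}
\begin{document}

\title{H\"older stability of stationary points and of the solution map to a planar boundary control problem with finitely many mixed constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study a parametric boundary control problem for a semilinear elliptic equation in a planar domain, with finitely many mixed pointwise constraints and a cost that is quadratic and strongly convex in the control. The usual monotonicity and sign assumptions are replaced by a nonresonance condition, which is automatic unless some constraint is active at almost every boundary point. Under this condition we prove two results. First, a second-order sufficient condition on the critical cone gives a H\"older estimate of exponent $1/2$ in $W^{1,r}\times L^2$ for all nearby stationary points, although the multipliers need not be unique. If the constraints are separated, the estimate is Lipschitz and holds for the control in $L^\infty$. Second, we give a second-order condition at the reference point which is necessary and sufficient for full H\"older stability of the solution map under perturbations that include tilts of the cost and shifts of the constraints. It contains a new term, the variance of the slopes of the active constraints.

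\medskip
\noindent{\bf Key words.} Solution stability~$\cdot$~Stationary points~$\cdot$~Full H\"older stability~$\cdot$~Boundary control~$\cdot$~Mixed constraints~$\cdot$~Unique continuation.

\medskip
\noindent{\bf AMS Subject Classifications.} 49K40~$\cdot$~49K20~$\cdot$~90C31

\section{Introduction}

Throughout, $\Omega\subset\mathbb R^2$ is a bounded domain with $C^{1,1}$ boundary $\Gamma$, and $2<r<4$. To a parameter $\lambda\in L^\infty(\Gamma)$ we attach the problem of finding $y\in W^{1,r}(\Omega)$ and $u\in L^2(\Gamma)$ that minimize
\begin{equation}\label{P1}
J(y,u,\lambda)=\int_\Omega L(x,y)\,dx+\int_\Gamma\Big(\ell(x,y,\lambda)+\alpha(x,\lambda)u+\frac12\beta(x,\lambda)u^2\Big)ds
\end{equation}
subject to
\begin{align}
&Ay+h(x,y)=0\ \text{ in }\Omega,\qquad \partial_\nu y+k(x,y,\lambda)=u\ \text{ on }\Gamma,\label{P2}\\
&g_i(x,y,\lambda)+u\le0\ \text{ a.e. on }\Gamma,\quad i=1,\dots,m.\label{P3}
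\end{align}
Here $Ay=-\operatorname{div}(\mathbf a\nabla y)+a_0y$ and $\partial_\nu y=\mathbf a\nabla y\cdot\nu$. The matrix $\mathbf a$ is symmetric, Lipschitz and uniformly positive definite on $\bar\Omega$, and $0\le a_0\in L^\infty(\Omega)$, $a_0\not\equiv0$. We fix a parameter $\bar\lambda$ and a point $\bar z=(\bar y,\bar u)$ feasible for it. We ask how far from $\bar z$ the solutions of nearby problems can be, and when they form a H\"older continuous function of the parameter.

Such estimates measure the effect of errors in the data and are used in the analysis of numerical methods. For elliptic problems with pure control constraints, Lipschitz stability and full stability have been characterized by strong second-order conditions \cite{MT,MN,QW}. For mixed constraints, Alt et al.\ \cite{AGMR} proved Lipschitz stability in $L^\infty$ for linear-quadratic problems with separated active sets, and Khanh \cite{Khanh} proved Lipschitz estimates for a parabolic problem with one constraint. Kien et al.\ \cite{Kien} obtained H\"older estimates for a distributed problem with two constraints.

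The closest work is that of Son and Dao \cite{SD} on problem \eqref{P1}--\eqref{P3}. (Their nonlinearity is displayed on the boundary and is placed in the domain in their proofs; \eqref{P2} covers both versions.) They assume that the state equation is monotone, that $g_{iy}\ge0$, and that the Hessian of the Lagrangian for one multiplier is positive on the critical cone. They show that the \emph{minimizers over a small ball} around $\bar z$ satisfy
\[
\|y-\bar y\|_{W^{1,r}(\Omega)}+\|u-\bar u\|_{L^2(\Gamma)}\le l\,\|\lambda-\bar\lambda\|_{L^\infty(\Gamma)}^{1/2}.
\]
Under a separation assumption (H5), they obtain the same bound for $\|u-\bar u\|_{L^\infty(\Gamma)}$. Our Theorem~\ref{T1} strengthens this result in three ways.
\begin{enumerate}
\item The estimate holds for \emph{all stationary points} near $\bar z$, and hence for all local solutions near $\bar z$. No separation or uniqueness of multipliers is needed, and the multiplier in the second-order condition may depend on the direction.
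\item The monotonicity and sign assumptions are replaced by a weaker nonresonance condition. It imposes nothing if the constraints are all inactive on some set of positive measure.
\item For $\lambda$ in an $L^\infty$-neighbourhood of $\bar\lambda$, the right-hand side becomes $l\|\lambda-\bar\lambda\|_{L^1(\Gamma)}^{1/2}$. Under (H5) the exponent becomes $1$, as \cite{AGMR,Khanh} lead one to expect.
\end{enumerate}

The first point is the main one. In finite dimensions it follows from the Mangasarian--Fromovitz and second-order conditions, see Gfrerer and Klatte \cite{GK}. That theorem does not carry over to our setting. In Example~\ref{E3}, Robinson's constraint qualification, the second-order condition and quadratic growth all hold, yet other local solutions of the unperturbed problem accumulate at $\bar z$. So the route of \cite{Kien,SD} through quadratic growth cannot give the result. We use instead the planar boundary unique continuation theorem of Baratchart, Bourgeois and Leblond \cite{BBL}. Interior unique continuation was recently used by Vexler \cite{Vexler} to obtain normal optimality systems for nonmonotone equations when the inactive set has positive measure; Lemma~\ref{Ldual} below is in the same spirit.

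The estimate above compares $\lambda$ with $\bar\lambda$ only, and the perturbed solution need not be unique. Under the same nonresonance condition, Theorem~\ref{T2} characterizes uniqueness together with a H\"older estimate between \emph{any two} nearby parameters. This is a form of the full H\"older stability of \cite{MN}, with tilts and shifts included among the perturbations. The finite-dimensional model is Kojima's condition \cite{Kojima}: for every multiplier, the Hessian is positive on the directions tangent to each constraint with positive multiplier. Its pointwise analogue is not sufficient here (Example~\ref{E2}). The correct condition uses a larger subspace and an additional variance term.

Section 2 contains the assumptions and the two theorems, Section 3 their proofs, and Section 4 the examples.

\section{Assumptions and the main results}

Put $Y=W^{1,r}(\Omega)$ and $Z=Y\times L^2(\Gamma)$, and let $B(\bar z,R)$ be the open ball in $Z$. For a tuple of functions, $\|\cdot\|_q$ is the sum of the $L^q$-norms of the components. Brackets denote evaluation along the reference point, as in $g_{iy}[x]=g_{iy}(x,\bar y(x),\bar\lambda(x))$. Set
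\[
g[x]=\max_i g_i[x],\qquad \Gamma_0=\{x\in\Gamma: g[x]+\bar u(x)<0\}.
\]
An \emph{admissible slope} is a measurable function $c$ on $\Gamma$ such that $c(x)$ lies a.e.\ in the convex hull of $\{g_{iy}[x]:g_i[x]=g[x]\}$. All data are Carath\'eodory functions, and our hypotheses are the following.
\begin{enumerate}
\item[(H1)] Each $\varphi\in\{L,h\}$ is of class $C^2$ in $y$. On bounded sets, $\varphi,\varphi_y,\varphi_{yy}$ are bounded and Lipschitz in $y$, uniformly in $x$.
\item[(H2)] Each $\psi\in\{\ell,k,g_1,\dots,g_m\}$ is of class $C^2$ in $y$. On bounded sets, $\psi,\psi_y,\psi_{yy}$ are bounded and Lipschitz in $(y,\lambda)$, uniformly in $x$.
\item[(H3)] On bounded sets, $\alpha,\beta$ are bounded and Lipschitz in $\lambda$, uniformly in $x$. Moreover $\beta[x]\ge\gamma>0$ a.e.
\item[(H4$'$)] (Nonresonance.) Either $|\Gamma_0|>0$, or for every admissible slope $c$ the only solution $w\in Y$ of
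\begin{equation}\label{Robin}
Aw+h_y[\cdot]w=0\ \text{ in }\Omega,\qquad\partial_\nu w+(k_y[\cdot]+c)w=0\ \text{ on }\Gamma
\end{equation}
is $w=0$.
\item[(H5)] There are $\sigma_0>0$ and a measurable partition $\Gamma=\Gamma_1\cup\dots\cup\Gamma_m$ such that $g_j[x]\le g_i[x]-\sigma_0$ a.e.\ on $\Gamma_i$ for all $j\ne i$.
\end{enumerate}
Assumption (H4) of \cite{SD} gives $h_y[\cdot],k_y[\cdot],g_{iy}[\cdot]\ge0$. Testing \eqref{Robin} with $w$ shows that it implies (H4$'$). Under (H4$'$) the state equation need not be uniquely solvable, so $y$ and $u$ are treated as independent unknowns.

We enlarge the family of problems by shifts $b\in L^\infty(\Gamma)^m$ and tilts $f=(f_0,f_1,f_2)\in L^\infty(\Omega)\times L^\infty(\Gamma)^2$. For $\pi=(\lambda,b,f)$ put
\begin{align*}
J_\pi(z)&=J(y,u,\lambda)+\int_\Omega f_0y\,dx+\int_\Gamma(f_1y+f_2u)\,ds,\\
G_i(z,\pi)&=g_i(\cdot,y,\lambda)+b_i+u.
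\end{align*}
Problem $(P(\pi))$ is to minimize $J_\pi$ over the set $\F(\pi)$ of points $z=(y,u)\in Z$ that satisfy \eqref{P2} and $G_i(z,\pi)\le0$ for all $i$. The original family is the case $b=0$, $f=0$, and we put $\bar\pi=(\bar\lambda,0,0)$. Convergence of parameters is meant in $L^\infty$. We write
\[
d(\pi,\pi')=\big(\|\lambda-\lambda'\|_1+\|b-b'\|_1\big)^{1/2}+\|f-f'\|_2,
\]
and $|\pi-\pi'|(x)$ for the sum of the absolute values at $x\in\Gamma$ of the boundary components of $\pi-\pi'$. The set of minimizers of $J_\pi$ over $\F(\pi)\cap B(\bar z,R)$ is denoted by $\Sol_R(\pi)$.

\begin{definition}
A point $z\in\F(\pi)$ is \emph{stationary} if it has a \emph{multiplier}, that is, a pair $\mu=(\vartheta,e)\in Y\times L^2(\Gamma)^m$ such that, with the data evaluated at $(y,\lambda)$,
\begin{align}
&A\vartheta+h_y\vartheta=-L_y-f_0,\qquad \partial_\nu\vartheta+k_y\vartheta=-\ell_y-f_1-\sum_ig_{iy}e_i,\label{adj}\\
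&\alpha+f_2+\beta u-\vartheta+\xi=0\ \text{ on }\Gamma,\qquad\text{where }\xi:=\sum_ie_i,\label{sta}\\
&e_i\ge0,\qquad e_iG_i(z,\pi)=0,\qquad i=1,\dots,m.\label{com}
\end{align}
We denote by $\K_R(\pi)$ the set of stationary points in $B(\bar z,R)$, and by $\Lambda$ the convex set of multipliers of $\bar z$ for $\bar\pi$.
\end{definition}

For $\mu\in\Lambda$ put $\Gamma_\mu=\{\xi>0\}$, and let $\theta_i=e_i/\xi$ on $\Gamma_\mu$ and $\theta_i=0$ elsewhere. Let $\mathcal T$ be the space of all $(y,u)\in Z$ with
\[
Ay+h_y[\cdot]y=0\ \text{ in }\Omega,\qquad\partial_\nu y+k_y[\cdot]y=u\ \text{ on }\Gamma.
\]

\begin{definition}
The \emph{critical cone} $\C$ consists of the $(y,u)\in\mathcal T$ such that $\nabla J_{\bar\pi}(\bar z)(y,u)\le0$ and, for each $i$, $u+g_{iy}[\cdot]y\le0$ a.e.\ on $\{g_i[\cdot]+\bar u=0\}$. For $\mu\in\Lambda$ we put
\[
\V_\mu=\Big\{(y,u)\in\mathcal T:\ \sum_ie_i\,(u+g_{iy}[\cdot]y)=0\ \text{a.e. on }\Gamma\Big\}.
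\]
\end{definition}

The Hessian of the Lagrangian and its corrected version are
\begin{align*}
Q_\mu(y,u)&=\int_\Omega(L_{yy}[x]+\vartheta h_{yy}[x])y^2dx+\int_\Gamma\beta[x]u^2ds\\
&\qquad+\int_\Gamma\Big(\ell_{yy}[x]+\vartheta k_{yy}[x]+\sum_ie_ig_{iyy}[x]\Big)y^2ds,\\
\widehat Q_\mu(y,u)&=Q_\mu(y,u)+\int_{\Gamma_\mu}\beta[x]\sum_i\theta_i\,(u+g_{iy}[x]y)^2ds.
\end{align*}
On $\V_\mu$ the last sum equals $y^2$ times the variance of the slopes $g_{iy}[x]$ with respect to the weights $\theta_i(x)$. As in \cite{SD}, $\bar z$ is called \emph{locally strongly optimal} if $J_{\bar\pi}(z)\ge J_{\bar\pi}(\bar z)+\sigma\|z-\bar z\|_Z^2$ for some $\sigma>0$ and all $z\in\F(\bar\pi)$ near $\bar z$.

\begin{theorem}\label{T1}
Assume {\rm(H1)--(H3)}, {\rm(H4$'$)}, $\Lambda\ne\emptyset$, and that
\begin{equation}\label{SOC}
\text{for each }(y,u)\in\C\setminus\{0\}\text{ there is }\mu\in\Lambda\text{ with }Q_\mu(y,u)>0.
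\end{equation}
Then $\bar z$ is locally strongly optimal, and there are $R_0,s_0,l_0>0$ such that the following holds whenever $\|\pi-\bar\pi\|_\infty<s_0$. The set $\Sol_{R_0}(\pi)$ is nonempty, every local solution of $(P(\pi))$ in $B(\bar z,R_0)$ is stationary, and every $(y,u)\in\K_{R_0}(\pi)$ satisfies $u\in L^\infty(\Gamma)$ and
\begin{equation}\label{Est1}
\|y-\bar y\|_{W^{1,r}(\Omega)}+\|u-\bar u\|_{L^2(\Gamma)}\le l_0\,d(\pi,\bar\pi).
\end{equation}
If {\rm(H5)} also holds, the constants can be chosen so that in addition
\begin{equation}\label{Est2}
\begin{aligned}
\|y-\bar y\|_{W^{1,r}(\Omega)}&\le l_0\|\pi-\bar\pi\|_2,\\
|u(x)-\bar u(x)|&\le l_0\big(|\pi-\bar\pi|(x)+\|\pi-\bar\pi\|_2\big)\quad\text{a.e. on }\Gamma.
\end{aligned}
\end{equation}
\end{theorem}

Taking $b=0$ and $f=0$, we recover every conclusion of \cite[Theorem 2.1]{SD}.

\begin{theorem}\label{T2}
Assume {\rm(H1)--(H3)}, {\rm(H4$'$)} and $\Lambda\ne\emptyset$. The following are equivalent.
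\begin{enumerate}
\item[\rm(a)] $\widehat Q_\mu(y,u)>0$ for all $\mu\in\Lambda$ and all $(y,u)\in\V_\mu\setminus\{0\}$.
\item[\rm(b)] There are $R_0,s_0,l_0>0$ such that $\Sol_{R_0}(\pi)$ is a single point $z_\pi$ whenever $\|\pi-\bar\pi\|_\infty<s_0$, with $z_{\bar\pi}=\bar z$, and
\begin{equation}\label{Est3}
\|z_\pi-z_{\pi'}\|_Z\le l_0\,d(\pi,\pi')
\end{equation}
for any two such parameters.
\end{enumerate}
In this case the constants can be chosen so that $\K_{R_0}(\pi)=\{z_\pi\}$ and, under {\rm(H5)}, so that \eqref{Est2} holds for $(y,u)=z_\pi$ with $(z_{\pi'},\pi')$ in place of $(\bar z,\bar\pi)$.
\end{theorem}

\begin{remark}
Suppose that at a.e.\ point at most one constraint is active at $\bar z$, and that some $\mu\in\Lambda$ has $\xi>0$ a.e.\ on $\Gamma\setminus\Gamma_0$. The difference of two adjoint states then solves \eqref{Robin} and vanishes on $\Gamma_0$, so $\Lambda=\{\mu\}$ by Lemma~\ref{Luc}. Moreover $\V_\mu=\C$, and $\widehat Q_\mu=Q_\mu$ on this space. In this situation the second-order condition of \cite{SD} is itself equivalent to (b), even if (H5) fails.
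\end{remark}

\section{Proof of the main results}

We assume (H1)--(H3) and (H4$'$) throughout this section. Parameters are so close to $\bar\pi$ that $\beta(\cdot,\lambda)\ge\gamma/2$, and $C$ denotes a generic constant.

Let $s=r/(r-1)\in(4/3,2)$. The form $\mathfrak a(y,w)=\int_\Omega(\mathbf a\nabla y\cdot\nabla w+a_0yw)\,dx$ defines isomorphisms $Y\to W^{1,s}(\Omega)^*$ and $W^{1,s}(\Omega)\to Y^*$. The embeddings $Y\hookrightarrow C(\bar\Omega)$ and $W^{1,s}(\Omega)\hookrightarrow L^2(\Omega)$ and the trace $W^{1,s}(\Omega)\to L^2(\Gamma)$ are compact. Hence a weak solution in $W^{1,s}(\Omega)$ with $L^2$ data belongs to $Y$, and
\begin{equation}\label{ell}
\|y\|_Y\le C\big(\|Ay\|_{L^2(\Omega)}+\|\partial_\nu y\|_{L^2(\Gamma)}\big).
\end{equation}
In particular, on bounded sets, two solutions of \eqref{P2} satisfy
\begin{equation}\label{ell2}
\|y^1-y^2\|_Y\le C\big(\|y^1-y^2\|_\infty+\|u^1-u^2\|_2+\|\lambda^1-\lambda^2\|_2\big).
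\end{equation}

Write \eqref{P2} as $H(z,\pi)=0$ in $W^{1,s}(\Omega)^*$, where
\[
\langle H(z,\pi),w\rangle=\mathfrak a(y,w)+\int_\Omega h(x,y)w\,dx+\int_\Gamma(k(x,y,\lambda)-u)w\,ds .
\]
Conditions \eqref{adj} and \eqref{sta} say that $z$ is a critical point of the Lagrangian $\Lag=J_\pi+\langle H,\vartheta\rangle+\sum_i\int_\Gamma e_iG_i\,ds$. At a.e.\ point either $\xi=0$ or a constraint is active, so every stationary point satisfies
\begin{equation}\label{proj}
u=\min\Big\{\frac{\vartheta-\alpha(\cdot,\lambda)-f_2}{\beta(\cdot,\lambda)},\ -\max_i\big(g_i(\cdot,y,\lambda)+b_i\big)\Big\}\in L^\infty(\Gamma).
\end{equation}
For $\mu\in\Lambda$ and $(y,u)\in\mathcal T$ we have
\begin{equation}\label{first}
\nabla J_{\bar\pi}(\bar z)(y,u)=-\sum_i\int_\Gamma e_i(u+g_{iy}[x]y)\,ds.
\end{equation}
It follows that
\begin{equation}\label{crit}
e_i(u+g_{iy}[\cdot]y)=0\ \text{ a.e.}\qquad\text{for all }i,\ \mu\in\Lambda,\ (y,u)\in\C.
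\end{equation}

We shall use the following result \cite[Theorem 4.2]{BBL}. \emph{Let $D\subset\mathbb R^2$ be a bounded simply connected Lipschitz domain, and let $\sigma\in W^{1,q}(D)$, $q>2$, be bounded below by a positive constant. Let $W\in H^1(D)$ solve $\operatorname{div}(\sigma\nabla W)=0$, with normal derivative in $L^2(\partial D)$. If $W$ and its normal derivative both vanish on a subset of $\partial D$ of positive measure, then $W=0$.}

\begin{lemma}\label{Luc}
{\rm(i)} Let $w\in Y$ solve $Aw+h_y[\cdot]w=0$, with $\partial_\nu w\in L^2(\Gamma)$. If $w=\partial_\nu w=0$ on a set $E\subset\Gamma$ of positive measure, then $w=0$.

{\rm(ii)} Let $\Gamma_*\subset\Gamma_0$, with $|\Gamma_*|>0$ if $|\Gamma_0|>0$. If $w$ solves \eqref{Robin} for an admissible slope and vanishes a.e.\ on $\Gamma_*$, then $w=0$.
\end{lemma}

\begin{proof}
Choose $x_0\in\Gamma$ such that every neighbourhood of $x_0$ meets $E$ in positive measure. Extend $\mathbf a$ as a Lipschitz matrix and $a_0+h_y[\cdot]$ by zero. On a small disc centred at $x_0$, the extended equation with boundary value $1$ has a positive $C^1$ solution $\varphi$. Put $W=w/\varphi$. The field
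\[
\varphi^2\mathbf a\nabla W=\varphi\,\mathbf a\nabla w-w\,\mathbf a\nabla\varphi
\]
is divergence free. Its normal component on $\Gamma$ is $\varphi\partial_\nu w-w\partial_\nu\varphi$, which lies in $L^2$ and vanishes on $E$. For a.e.\ small $\varrho$, the set $D=\Omega\cap\{|x-x_0|<\varrho\}$ is a simply connected Lipschitz domain and, by Fubini's theorem, the normal component of the field lies in $L^2(\partial D)$.

Near $x_0$ there are isothermal coordinates for $\mathbf a$, given by a $C^1$ diffeomorphism $\Theta$ \cite{Chern}. The function $W\circ\Theta^{-1}$ solves the isotropic equation in the Lipschitz domain $\Theta(D)$, with the Lipschitz conductivity $\sigma=(\varphi^2\sqrt{\det\mathbf a})\circ\Theta^{-1}$. Its Neumann datum differs from the previous one by a bounded factor. The quoted theorem gives $w=0$ in $D$. Interior unique continuation for Lipschitz leading coefficients \cite[Section 17.2]{Hor} then gives $w=0$ in $\Omega$. This proves (i).

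Assertion (ii) follows from (i) if $|\Gamma_0|>0$, and from (H4$'$) otherwise.
\end{proof}

\begin{lemma}\label{Ldual}
There are $R_1,C>0$ such that
\[
\|\vartheta\|_{W^{1,s}(\Omega)}+\|e\|_2\le C\Big(\|H_z(z,\pi)^*\vartheta+G_z(z,\pi)^*e\|_{Z^*}+\sum_i\int_\Gamma e_i|G_i(z,\pi)|\,ds\Big)
\]
whenever $\|\pi-\bar\pi\|_\infty\le R_1$, $z\in\F(\pi)\cap\bar B(\bar z,R_1)$, $\vartheta\in W^{1,s}(\Omega)$ and $0\le e\in L^2(\Gamma)^m$.
\end{lemma}

\begin{proof}
Otherwise there are $(z_n,\pi_n)\to(\bar z,\bar\pi)$ and $(\vartheta_n,e_n)$ of norm one for which the bracket tends to zero. Let $(\vartheta,e)$ be a weak limit of a subsequence. Then $e\ge0$, $e_iG_i(\bar z,\bar\pi)=0$, and
\[
A\vartheta+h_y[\cdot]\vartheta=0,\qquad\partial_\nu\vartheta+k_y[\cdot]\vartheta+\sum_ig_{iy}[\cdot]e_i=0,\qquad\vartheta=\sum_ie_i\ \text{ on }\Gamma.
\]
So $\vartheta$ solves \eqref{Robin} for an admissible slope, is nonnegative on $\Gamma$, and vanishes on $\Gamma_0$. By Lemma~\ref{Luc}, $\vartheta=0$. Hence $\vartheta_n\to0$ in $L^2(\Omega)$ and in $L^2(\Gamma)$. The $u$-component of the residual gives $\sum_ie_{ni}\to0$ in $L^2(\Gamma)$, and so $e_n\to0$ because $e_n\ge0$. The $y$-component then gives $\vartheta_n\to0$ in $W^{1,s}(\Omega)$. This contradicts the normalization.
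\end{proof}

\begin{lemma}\label{Lcomp}
{\rm(i)} If $\|\pi-\bar\pi\|_\infty\le R_1$, every local solution of $(P(\pi))$ in $B(\bar z,R_1)$ is stationary.

{\rm(ii)} $\operatorname{dist}(\bar z,\F(\pi))\to0$ as $\pi\to\bar\pi$.

{\rm(iii)} Let $z_n$ be stationary for $\pi_n$ with multiplier $\mu_n$, and let $(z_n,\pi_n)\to(\bar z,\bar\pi)$. Then $u_n\to\bar u$ in $L^\infty(\Gamma)$ and $\mu_n$ is bounded in $Y\times L^\infty(\Gamma)^m$. Along a subsequence, and for some $\mu\in\Lambda$, we have $\vartheta_n\to\vartheta$ in $C(\bar\Omega)$, $\xi_n\to\xi$ in $L^\infty(\Gamma)$ and $e_n\rightharpoonup^*e$ in $L^\infty(\Gamma)^m$.
\end{lemma}

We abbreviate the convergence in (iii) to $\mu_n\to\mu$.

\begin{proof}
Let $K$ be the cone of nonpositive elements of $L^2(\Gamma)^m$, and let $(z,\pi)$ be as in Lemma~\ref{Ldual}. The set
\[
(0,G(z,\pi))+(H_z,G_z)(z,\pi)\bar B_Z-\{0\}\times K
\]
is convex, and it is closed since the unit ball $\bar B_Z$ is weakly compact. Its support function at $-(\vartheta,e)$ equals the bracket in Lemma~\ref{Ldual} if $e\ge0$, and is $+\infty$ otherwise. So the set contains a ball around $0$, which is Robinson's constraint qualification. Now (i) is the Lagrange multiplier theorem and (ii) is Robinson's stability theorem \cite[Theorems 3.9 and 2.87]{BS}.

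In (iii), Lemma~\ref{Ldual} bounds $\mu_n$ in $W^{1,s}(\Omega)\times L^2(\Gamma)^m$. By \eqref{adj} and \eqref{ell}, $\vartheta_n$ is bounded in $Y$. Along any subsequence on which $\vartheta_n$ converges uniformly, \eqref{proj} shows that $u_n$ converges in $L^\infty$, necessarily to $\bar u$. By \eqref{sta}, $\xi_n$ then converges in $L^\infty$ as well. Since $0\le e_{ni}\le\xi_n$, it remains to extract a weak$^*$ limit of $e_n$ and to pass to the limit in \eqref{adj}--\eqref{com}.
\end{proof}

The next lemma is standard; its first part follows the argument of \cite{Kien,SD}.

\begin{lemma}\label{Lgrowth}
Let $\Lambda\ne\emptyset$ and let \eqref{SOC} hold. Then $\bar z$ is locally strongly optimal. Moreover, for each small $R>0$ we have $\emptyset\ne\Sol_R(\pi)\subset\K_R(\pi)$ for all $\pi$ near $\bar\pi$.
\end{lemma}

\begin{proof}
Suppose that $z_n\in\F(\bar\pi)$, $0<t_n=\|z_n-\bar z\|_Z\to0$ and $J_{\bar\pi}(z_n)\le J_{\bar\pi}(\bar z)+o(t_n^2)$. Along a subsequence, $\hat z_n=(z_n-\bar z)/t_n$ converges weakly to some $\hat z$, and first-order expansions give $\hat z\in\C$. Take $\mu$ from \eqref{SOC} if $\hat z\ne0$, and any $\mu\in\Lambda$ otherwise. Then
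\[
o(t_n^2)\ge\Lag(z_n)-\Lag(\bar z)=\tfrac12t_n^2Q_\mu(\hat z_n)+o(t_n^2).
\]
Weak lower semicontinuity of $Q_\mu$ forces $\hat z=0$. Thus $\hat y_n\to0$ uniformly, and the same inequality gives $\hat u_n\to0$ in $L^2$. By \eqref{ell2}, $\hat z_n\to0$ in $Z$, which is impossible. This part does not use (H4$'$).

Let $R\le R_1$ be such that the growth inequality holds on $\bar B(\bar z,R)$, and let $\pi_n\to\bar\pi$. For large $n$ the set $\F(\pi_n)\cap\bar B(\bar z,R)$ is nonempty and weakly compact, so $J_{\pi_n}$ has a minimizer $z_n$ on it. Lemma~\ref{Lcomp}(ii) gives $\limsup J_{\pi_n}(z_n)\le J_{\bar\pi}(\bar z)$. Every weak limit of $z_n$ is feasible for $\bar\pi$ and has cost at most $J_{\bar\pi}(\bar z)$, so it equals $\bar z$. The costs therefore converge, and hence $\int_\Gamma\beta[x]u_n^2\to\int_\Gamma\beta[x]\bar u^2$. So $u_n\to\bar u$ in $L^2$, and $z_n\to\bar z$ by \eqref{ell2}. For large $n$ the point $z_n$ lies in the open ball, and Lemma~\ref{Lcomp}(i) finishes the proof.
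\end{proof}

We now compare two stationary points $z^1,z^2$, with parameters $\pi^1,\pi^2$ and multipliers $\mu^1,\mu^2$. For any quantity $X$ evaluated at them we write $\delta X=X^1-X^2$ and $\tilde X=(X^1+X^2)/2$, so that $\delta(XX')=\tilde X\,\delta X'+\tilde X'\,\delta X$.

\begin{lemma}\label{Lsep}
Under {\rm(H5)} there are $R_2,C>0$ such that
\[
\|\delta\vartheta\|_Y+\|\delta e\|_2\le C\big(\|\delta z\|_Z+\|\delta\pi\|_2\big)
\]
whenever $z^j\in\K_{R_2}(\pi^j)$ and $\|\pi^j-\bar\pi\|_\infty<R_2$, $j=1,2$. In particular, $\Lambda$ has at most one element.
\end{lemma}

\begin{proof}
Let $\chi_E$ denote the characteristic function of a set $E$, and put $c=\sum_i\chi_{\Gamma_i}g_{iy}[\cdot]$. Let $\Gamma_*=\{g[\cdot]+\bar u<-\varepsilon\}$, where $\varepsilon>0$ is so small that $|\Gamma_*|>0$ if $|\Gamma_0|>0$. By \eqref{ell}, compactness and Lemma~\ref{Luc}(ii),
\begin{equation}\label{apriori}
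\|w\|_Y\le C\big(\|Aw+h_y[\cdot]w\|_2+\|\partial_\nu w+(k_y[\cdot]+c)w\|_2+\|w\|_{L^2(\Gamma_*)}\big).
\end{equation}
For small $R_2$, Lemma~\ref{Lcomp}(iii) shows that the multipliers are uniformly bounded and that no constraint is active on $\Gamma_*$. By (H5), only the $i$-th constraint can be active on $\Gamma_i$, so $e_i^j=\chi_{\Gamma_i}\xi^j$.

Put $N=\|\delta z\|_Z+\|\delta\pi\|_2$ and $w=\delta\vartheta$. From \eqref{sta} we get $\|\delta\xi-w\|_{L^2(\Gamma)}\le CN$, and in particular $\|w\|_{L^2(\Gamma_*)}\le CN$. Subtracting the two adjoint equations, we see that the first two terms on the right of \eqref{apriori} are at most $CN+CR_2\|w\|_Y$. The last term is absorbed if $R_2$ is small, and the lemma follows.
\end{proof}

The next lemma is the core of both theorems. From now on $\rho(\pi,\pi')$ stands either for $d(\pi,\pi')$ or, if (H5) holds, for $\|\pi-\pi'\|_2$.

\begin{lemma}\label{Lkey}
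For $j=1,2$ let $z_n^j$ be stationary for $\pi_n^j$ with multiplier $\mu_n^j$, where $(z_n^j,\pi_n^j)\to(\bar z,\bar\pi)$ and $\mu_n^j\to\mu^j$. Suppose that
\[
t_n=\|z_n^1-z_n^2\|_Z>0,\qquad\rho(\pi_n^1,\pi_n^2)=o(t_n),\qquad(z_n^1-z_n^2)/t_n\rightharpoonup(y,u).
\]
Then, for $\mu=(\mu^1+\mu^2)/2$, we have $(y,u)\in\V_\mu\setminus\{0\}$ and $\widehat Q_\mu(y,u)\le0$.
\end{lemma}

\begin{proof}
We mostly omit the index $n$. Put $p=|\delta\lambda|+\sum_i|\delta b_i|$ and $v_n=\delta u/t_n$. For both choices of $\rho$,
\begin{equation}\label{small}
\|\delta\pi\|_2=o(t_n),\qquad\int_\Gamma p\,\Big(|\delta\vartheta|+\sum_i|\delta e_i|\Big)ds=o(t_n^2).
\end{equation}
For $\rho=d$ this holds because $\|p\|_1=o(t_n^2)$ and because $p$ and the multipliers are bounded in $L^\infty$. For the other choice it follows from Lemma~\ref{Lsep}. Since $\delta y/t_n\to y$ uniformly, we obtain $(y,u)\in\mathcal T$ and
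\begin{equation}\label{linG}
\delta G_i/t_n-(v_n+g_{iy}[\cdot]y)\to0\quad\text{in }L^2(\Gamma).
\end{equation}

Test the difference of the adjoint equations with $\delta y$, and the difference of the state equations with $\delta\vartheta$. Subtract the results, and use \eqref{sta} to express $\int_\Gamma\delta\vartheta\,\delta u$. This gives
\begin{multline}\label{ident}
\int_\Omega(\delta L_y+\tilde\vartheta\,\delta h_y)\delta y+\int_\Gamma\Big(\delta\ell_y+\tilde\vartheta\,\delta k_y+\sum_i\tilde e_i\,\delta g_{iy}\Big)\delta y\\
+\int_\Gamma\tilde\beta(\delta u)^2+\sum_i\int_\Gamma\delta e_i\,\delta G_i+\mathcal R=0,
\end{multline}
where
\begin{align*}
\mathcal R={}&\int_\Omega\delta\vartheta\,(\tilde h_y\delta y-\delta h)+\int_\Gamma\delta\vartheta\,(\tilde k_y\delta y-\delta k)+\sum_i\int_\Gamma\delta e_i\,(\tilde g_{iy}\delta y-\delta g_i-\delta b_i)\\
&+\int_\Gamma(\delta\alpha+\tilde u\,\delta\beta+\delta f_2)\delta u+\int_\Omega\delta f_0\,\delta y+\int_\Gamma\delta f_1\,\delta y.
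\end{align*}
By the trapezoidal rule, $|\tilde h_y\delta y-\delta h|\le C|\delta y|^3$, and $|\tilde\psi_y\delta y-\delta\psi|\le C(|\delta y|^3+p)$ for $\psi=k,g_i$. So $\mathcal R=o(t_n^2)$ by \eqref{small}.

Conditions \eqref{com} give $\delta e_i\,\delta G_i=e_i^1|G_i^2|+e_i^2|G_i^1|=2\tilde e_i|\delta G_i|$. After division by $t_n^2$, the first two integrals in \eqref{ident} converge to $q:=Q_\mu(y,u)-\int_\Gamma\beta[x]u^2$. Hence
\begin{equation}\label{limit}
q+\int_\Gamma\beta[x]v_n^2\,ds+\frac2{t_n^2}\sum_i\int_\Gamma\tilde e_i|\delta G_i|\,ds\to0.
\end{equation}
If $y=0$, then $q=0$ and $v_n\to0$ in $L^2$. By \eqref{ell2} this gives $\|\delta z\|_Z=o(t_n)$, which is impossible. So $y\ne0$.

The last term in \eqref{limit} is bounded, and \eqref{linG} then yields
\begin{equation}\label{conc}
\sum_i\int_\Gamma\tilde e_i\,|v_n+g_{iy}[x]y|\,ds\to0.
\end{equation}
Let $e_i,\xi,\theta_i$ now refer to $\mu$. Since $\tilde\xi\to\xi$ in $L^\infty$, the functions $\tilde\xi v_n+\sum_i\tilde e_ig_{iy}[\cdot]y$ converge weakly to $\sum_ie_i(u+g_{iy}[\cdot]y)$. By \eqref{conc} this limit is zero, that is, $(y,u)\in\V_\mu$.

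On $E_\varepsilon=\{\xi>\varepsilon\}$, the weights $\tilde\theta_i=\tilde e_i/\tilde\xi$ sum to one and converge weakly$^*$ to $\theta_i$. Convexity of the square gives
\[
v_n^2\ge\sum_i\tilde\theta_i\Big(g_{iy}[\cdot]^2y^2-2g_{iy}[\cdot]y\,(v_n+g_{iy}[\cdot]y)\Big)\quad\text{on }E_\varepsilon.
\]
Use this inequality and \eqref{conc} on $E_\varepsilon$, and weak lower semicontinuity on $\Gamma\setminus E_\varepsilon$. Letting $\varepsilon\to0$, we find
\[
\liminf\int_\Gamma\beta[x]v_n^2\ge\int_{\Gamma\setminus\Gamma_\mu}\beta[x]u^2+\int_{\Gamma_\mu}\beta[x]\sum_i\theta_ig_{iy}[x]^2y^2 .
\]
For $(y,u)\in\V_\mu$ we have
\begin{equation}\label{var}
\sum_i\theta_ig_{iy}[\cdot]^2y^2=u^2+\sum_i\theta_i(u+g_{iy}[\cdot]y)^2\quad\text{on }\Gamma_\mu.
\end{equation}
Therefore \eqref{limit} implies $\widehat Q_\mu(y,u)\le0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
We claim that $\|z-\bar z\|_Z\le C\rho(\pi,\bar\pi)$ for all $z\in\K_R(\pi)$, provided that $R$ and $\|\pi-\bar\pi\|_\infty$ are small. For $\rho=d$ this is \eqref{Est1}. For the other choice of $\rho$ it gives \eqref{Est2}, by Lemma~\ref{Lsep} and \eqref{proj}. The remaining assertions are contained in Lemmas~\ref{Lcomp} and~\ref{Lgrowth} and in \eqref{proj}.

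Suppose that the claim is false. Then there are stationary points $z_n\to\bar z$ for parameters $\pi_n\to\bar\pi$ such that $t_n=\|z_n-\bar z\|_Z>n\rho(\pi_n,\bar\pi)$. We may assume that their multipliers satisfy $\mu_n\to\mu^*=(\vartheta^*,e^*)$ and that $(z_n-\bar z)/t_n\rightharpoonup(y,u)$.

\emph{Step 1: the direction is critical.} Apply Lemma~\ref{Lkey} with the constant second sequence $(\bar z,\bar\pi,\bar\mu)$, where $\bar\mu=(\bar\vartheta,\bar e)\in\Lambda$ is arbitrary. With $\mu=(\mu^*+\bar\mu)/2$, and since $Q_\mu\le\widehat Q_\mu$, we get
\begin{equation}\label{sum}
(y,u)\in\V_\mu\setminus\{0\},\qquad Q_{\mu^*}(y,u)+Q_{\bar\mu}(y,u)\le0.
\end{equation}
By \eqref{first}, $\nabla J_{\bar\pi}(\bar z)(y,u)=0$. Feasibility of $z_n$ and \eqref{linG} give $u+g_{iy}[\cdot]y\le0$ where the $i$-th constraint is active at $\bar z$. So $(y,u)\in\C\setminus\{0\}$, and we now fix $\bar\mu$ with $Q_{\bar\mu}(y,u)>0$. Under (H5) we have $\mu^*=\bar\mu$, which already contradicts \eqref{sum}. It remains to treat $\rho=d$, and for this it suffices to show that $Q_{\mu^*}(y,u)\ge Q_{\bar\mu}(y,u)$.

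\emph{Step 2: the adjoint states agree.} The function $w=\vartheta^*-\bar\vartheta$ solves $Aw+h_y[\cdot]w=0$, and on $\Gamma$
\[
w=\xi^*-\bar\xi,\qquad\partial_\nu w=-k_y[\cdot]w-\sum_ig_{iy}[\cdot](e_i^*-\bar e_i).
\]
Both expressions vanish on $\Gamma\setminus\Gamma_\mu$. If $w\ne0$, Lemma~\ref{Luc}(i) shows that $\Gamma_\mu$ has full measure, and so $|\Gamma_0|=0$. Since $(y,u)\in\V_\mu$, we then have $u=-cy$ with the admissible slope $c=\sum_i\theta_ig_{iy}[\cdot]$. Thus $y$ is a nonzero solution of \eqref{Robin}, contrary to (H4$'$). Hence $\vartheta^*=\bar\vartheta$ and $\xi^*=\bar\xi$.

\emph{Step 3: the limit multiplier selects the largest curvature.} Put $p_n=|\lambda_n-\bar\lambda|+\sum_i|b_{ni}|$. Since $\|p_n\|_1=o(t_n^2)$, we may assume that $p_n/t_n^2\to0$ a.e. Let
\[
B_{ij}=\{x\in\Gamma:\ y(x)\ne0,\ g_i[x]=g_j[x],\ g_{iy}[x]=g_{jy}[x],\ g_{iyy}[x]<g_{jyy}[x]\}.
\]
At a.e.\ $x\in B_{ij}$, Taylor's formula gives
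\[
\frac{G_j(z_n,\pi_n)(x)-G_i(z_n,\pi_n)(x)}{t_n^2}\to\frac12\big(g_{jyy}[x]-g_{iyy}[x]\big)y(x)^2>0.
\]
So for large $n$ the $i$-th constraint is inactive at $x$, and $e_{ni}(x)=0$. By dominated convergence, $e_i^*=0$ a.e.\ on $B_{ij}$.

Now consider a point $x$ with $y(x)\ne0$, $e_i^*(x)>0$ and $\bar e_j(x)>0$. Outside a null set, \eqref{com} gives $g_i[x]=g_j[x]$, \eqref{crit} gives $g_{iy}[x]=g_{jy}[x]$, and $x\notin B_{ij}$. Hence $g_{iyy}[x]\ge g_{jyy}[x]$. As $\xi^*=\bar\xi$, it follows that
\[
\sum_ie_i^*g_{iyy}[\cdot]y^2\ge\sum_j\bar e_jg_{jyy}[\cdot]y^2\quad\text{a.e. on }\Gamma.
\]
Together with $\vartheta^*=\bar\vartheta$, this gives $Q_{\mu^*}(y,u)\ge Q_{\bar\mu}(y,u)>0$, which contradicts \eqref{sum}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
Assume (a). By \eqref{crit}, $\C\subset\V_\mu$ and $\widehat Q_\mu=Q_\mu$ on $\C$, so \eqref{SOC} holds. For small $R$ and parameters near $\bar\pi$, any points $z^j\in\K_R(\pi^j)$ satisfy
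\[
\|z^1-z^2\|_Z\le C\rho(\pi^1,\pi^2).
\]
Indeed, otherwise Lemmas~\ref{Lcomp}(iii) and~\ref{Lkey} would produce a direction violating (a). In particular, $\K_R(\pi)$ has at most one point. Lemma~\ref{Lgrowth} now gives (b) and $\K_R(\pi)=\{z_\pi\}$. The estimates under (H5) follow from Lemma~\ref{Lsep} and \eqref{proj}.

Conversely, assume (b), and fix $\mu\in\Lambda$ and $(y,u)\in\V_\mu\setminus\{0\}$. Note that $y\ne0$. As in \cite{Kojima,MT}, we shift the constraints to create strict complementarity. Here the shifts must oscillate.

\emph{Step 1: nearby nondegenerate problems.} There are measurable partitions $\Gamma_\mu=E_{n1}\cup\dots\cup E_{nm}$ with $E_{ni}\subset\{e_i>0\}$ and $\chi_{E_{ni}}\rightharpoonup^*\theta_i$. To construct them, cut $\Gamma_\mu$ into finitely many cells of diameter less than $1/n$, on each of which $\{i:e_i>0\}$ is constant. Then split each cell $S$ into parts of measures $\int_S\theta_i\,ds$.

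Put $e_{ni}=(\xi+1/n)\chi_{E_{ni}}$, so that $e_n\rightharpoonup^*e$. Let $w_n$ solve
\[
Aw_n=0,\qquad\partial_\nu w_n=-\sum_ig_{iy}[\cdot](e_{ni}-e_i).
\]
Then $w_n\rightharpoonup0$ in $Y$, and so $w_n\to0$ uniformly. Define $\pi_n=(\bar\lambda,b_n,f_n)$ by
\[
b_{ni}=-\tfrac1n\chi_{\Gamma\setminus E_{ni}},\qquad f_n=\big(-h_y[\cdot]w_n,\ -k_y[\cdot]w_n,\ w_n-\tfrac1n\chi_{\Gamma_\mu}\big).
\]
Then $\pi_n\to\bar\pi$. Substitution in \eqref{adj}--\eqref{com} shows that $\bar z$ is stationary for $\pi_n$, with multiplier $\mu_n=(\vartheta+w_n,e_n)$. Write $J_n$ and $\Lag_n$ for the corresponding cost and Lagrangian. The Hessian of $\Lag_n$ at $\bar z$ is $Q_{\mu_n}$.

\emph{Step 2: $z_{\pi_n}=\bar z$ for large $n$.} We adapt a convexification argument from the theory of tilt stability \cite{PR}. On $C(\bar\Omega)$ let $(\zeta,\zeta')_*=\int_\Omega\zeta\zeta'dx+\int_\Gamma\zeta\zeta'ds$, with norm $|\cdot|_*$. By Taylor's formula there is $M>0$, independent of $n$, such that
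\begin{equation}\label{semi}
J_n(z')\ge\Lag_n(z')\ge J_n(\bar z)-M|y'-\bar y|_*^2
\end{equation}
for all $z'=(y',u')\in\F(\pi_n)\cap B(\bar z,R_0)$.

For $\zeta\in C(\bar\Omega)$ with $\|\zeta\|_\infty\le s_0/4$, let $z^\zeta=(y^\zeta,u^\zeta)$ be the solution given by (b) when $(\zeta,\zeta|_\Gamma,0)$ is added to $f_n$. This adds $(\zeta,y')_*$ to the cost. By \eqref{Est3}, the map $\Phi(\zeta)=2M(y^\zeta-\bar y)$ is continuous and compact from this ball into $C(\bar\Omega)$.

Suppose that $\zeta=\tau\Phi(\zeta)$ with $0<\tau\le1$. Optimality of $z^\zeta$ and of $z^0=z_{\pi_n}$ gives $(\zeta,y^\zeta-y^0)_*\le0$, and hence $|y^\zeta-\bar y|_*\le|y^0-\bar y|_*$. Using \eqref{Est3} twice, we obtain
\[
|\zeta|_*\le Cd(\pi_n,\bar\pi),\qquad\|\zeta\|_\infty\le C\big(|\zeta|_*+d(\pi_n,\bar\pi)\big)<s_0/4
\]
for large $n$. By the Leray--Schauder theorem, $\Phi$ has a fixed point $\zeta$. Compare $z^\zeta$ with the feasible point $\bar z$ and use \eqref{semi}:
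\[
0\ge J_n(z^\zeta)-J_n(\bar z)+(\zeta,y^\zeta-\bar y)_*\ge M|y^\zeta-\bar y|_*^2.
\]
So $y^\zeta=\bar y$ and $\zeta=0$. The state equation gives $u^0=\bar u$, and thus $z_{\pi_n}=\bar z$.

\emph{Step 3: uniform growth.} Let $z'\in\F(\pi_n)$ be close to $\bar z$. By Step 2 and \eqref{Est3}, there is $C_1>0$, independent of $n$, such that for all small $\zeta$
\[
J_n(z')+(\zeta,y'-\bar y)_*\ge J_n(z^\zeta)+(\zeta,y^\zeta-\bar y)_*\ge J_n(\bar z)-C_1|\zeta|_*^2.
\]
The choice $\zeta=-(y'-\bar y)/(2C_1)$ gives
\begin{equation}\label{ugrowth}
J_n(z')\ge J_n(\bar z)+|y'-\bar y|_*^2/(4C_1).
\end{equation}

\emph{Step 4: feasible curves.} Let $X=Y\times L^\infty(\Gamma\setminus\Gamma_\mu)$. For $(y',v)\in X$, let $U_n(y',v)$ be the control equal to $-g_i(\cdot,y',\bar\lambda)$ on $E_{ni}$ and to $\bar u+v$ on $\Gamma\setminus\Gamma_\mu$. The map
\[
\Psi_n(y',v)=H\big((y',U_n(y',v)),\bar\pi\big)
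\]
is of class $C^1$ and vanishes at $(\bar y,0)$. With $c_n=\sum_i\chi_{E_{ni}}g_{iy}[\cdot]$, its derivative $T_n$ at that point is given by
\[
\langle T_n(y',v),w\rangle=\mathfrak a(y',w)+\int_\Omega h_y[x]y'w+\int_\Gamma(k_y[x]+c_n)y'w-\int_{\Gamma\setminus\Gamma_\mu}vw .
\]
Define $T$ by the same formula, with $\bar c=\sum_i\theta_ig_{iy}[\cdot]$ in place of $c_n$. We have $c_n\rightharpoonup^*\bar c$, and the products $y'w$ with $\|y'\|_Y\le1$ and $\|w\|_{W^{1,s}}\le1$ form a relatively compact subset of $L^1(\Gamma)$. Hence $T_n\to T$ in operator norm.

The operator $T(\cdot,0)$ is Fredholm, so $T$ has closed range. If $w$ annihilates this range, then $w=0$ on $\Gamma\setminus\Gamma_\mu\supset\Gamma_0$, and $w$ solves \eqref{Robin} for any admissible slope that agrees with $\bar c$ on $\Gamma_\mu$. By Lemma~\ref{Luc}, $w=0$. So $T$ is onto, and for large $n$ the operators $T_n$ are onto with a uniform constant in the open mapping theorem.

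Choose bounded functions $v_n'\to u$ in $L^2(\Gamma\setminus\Gamma_\mu)$. Since $(y,u)\in\V_\mu$, we have $T_n(y,v_n')\to0$. After a correction that tends to zero in $X$, we obtain $(y_n,v_n)\in\ker T_n$ with $y_n\to y$ in $Y$ and $v_n\to u$ in $L^2(\Gamma\setminus\Gamma_\mu)$. Let $u_n=-c_ny_n$ on $\Gamma_\mu$ and $u_n=v_n$ elsewhere.

For fixed $n$, Lyusternik's theorem provides zeros $(\bar y,0)+\tau(y_n,v_n)+o(\tau)$ of $\Psi_n$. They define points $\bar z+\tau(y_n,u_n)+o(\tau)$, with remainder in $Y\times L^\infty(\Gamma)$. At these points the $i$-th constraint of $(P(\pi_n))$ holds with equality on $E_{ni}$. Elsewhere it is at most $-1/n+O(\tau)$. So for small $\tau$ the points are feasible, and $J_n=\Lag_n$ at them. A second-order expansion of $\Lag_n$ and \eqref{ugrowth} give
\[
Q_{\mu_n}(y_n,u_n)\ge|y_n|_*^2/(2C_1).
\]
On $\Gamma_\mu$ we have $u_n^2=\sum_i\chi_{E_{ni}}g_{iy}[\cdot]^2y_n^2\rightharpoonup^*\sum_i\theta_ig_{iy}[\cdot]^2y^2$. By \eqref{var}, the left-hand side therefore tends to $\widehat Q_\mu(y,u)$. Hence $\widehat Q_\mu(y,u)\ge|y|_*^2/(2C_1)>0$, which is (a).
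\end{proof}

\section{Examples}

In all the examples $A=-\Delta+1$, $h=-y$ and $k=L=0$, so that $y$ is harmonic and $\partial_\nu y=u$. Also $m=2$, $\bar\lambda=0$ and $\bar z=0$. In the first two examples $E\subset\Gamma$ satisfies $0<|E|<|\Gamma|$, $\alpha=-\chi_E$ and $\beta=1$. There $\Gamma_0=\Gamma\setminus E$, so (H4$'$) holds.

\begin{example}\label{E1}
\emph{The exponent in \eqref{Est1} is optimal.} Let $\ell=0$ and $g_{1,2}=\pm(y^2-\lambda)-\chi_{\Gamma\setminus E}$. The multiplier $\vartheta=0$, $e=(\chi_E,0)$ gives $Q_\mu=\int_\Gamma u^2+2\int_Ey^2$, which is positive on $\mathcal T\setminus\{0\}$. For a constant $\lambda>0$, feasible points satisfy $u\le-|y^2-\lambda|$ on $E$. So $J\ge0$, with equality exactly at the two points $(y,u)=(\pm\sqrt\lambda,0)$.
\end{example}

\begin{example}\label{E2}
\emph{The role of $\V_\mu$ and of the variance term.} Let $\ell=-\frac\kappa2\chi_Ey^2$ with $\kappa\in\mathbb R$, and $g_{1,2}=\pm y-\chi_{\Gamma\setminus E}$. By Lemma~\ref{Luc}, the only multiplier is $\vartheta=0$, $e_1=e_2=\frac12\chi_E$. Here $\V_\mu=\{(y,u)\in\mathcal T:u=0\text{ on }E\}$ contains the constant states, and on this space
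\[
\widehat Q_\mu(y,u)=\int_\Gamma u^2ds+(1-\kappa)\int_Ey^2ds.
\]
So property (b) of Theorem~\ref{T2} holds if and only if $\kappa<1$. Positivity of the uncorrected form $Q_\mu$ on $\V_\mu$ would require $\kappa<0$.

The pointwise analogue of Kojima's condition only tests directions with $u+y=u-y=0$ on $E$. These vanish by Lemma~\ref{Luc}, so that condition holds for every $\kappa$. For the same reason $\C=\{0\}$, and Theorem~\ref{T1} applies for every $\kappa$.
\end{example}

\begin{example}\label{E3}
\emph{In Theorem~\ref{T1}, {\rm(H4$'$)} cannot be replaced by Robinson's constraint qualification.} Let $\phi=\log|x|$, $\Omega=\{|\phi|<1\}$ and $\Gamma^\pm=\{\phi=\pm1\}$. For $z=(y,u)$ write $v=u-y/|x|$ on $\Gamma$. Since $\partial_\nu\phi=\phi/|x|$, Green's formula gives $\int_{\Gamma^+}v=\int_{\Gamma^-}v$ for every solution of the state equation.

The harmonic functions with $\partial_\nu y=y/|x|$ are the multiples of $\phi$. This follows by separation of variables, because $n\tanh n\ne1$ and $n\coth n\ne1$ for integers $n\ge1$. By the Fredholm alternative, every $v\in L^2(\Gamma)$ with $\int_\Gamma v\phi=0$ arises from a harmonic function of norm at most $C\|v\|_2$ in $Y$.

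Let $\varepsilon_n=2^{-3^n}$ for $n\ge1$, and take disjoint arcs $E_n\subset\Gamma^+$ with $|E_n|=\varepsilon_n|\Gamma^+|$. Put $\omega=\varepsilon_n^2$ on $E_n$ and $\omega=1$ on the rest of $\Gamma$. Consider the problem of minimizing
\[
J=-\int_{\Gamma^-}v\,ds+\frac1{90}\int_\Gamma u^2ds
\]
subject to
\[
v-\chi_{\Gamma^+}y^2\le0,\qquad v-\chi_{\Gamma^+}y^2+y-\omega\le0.
\]
It has the form \eqref{P1}--\eqref{P3} and satisfies (H1)--(H3). At $\bar z=0$ the first constraint is active everywhere and the second nowhere. The only admissible slope is $-1/|x|$, and (H4$'$) fails. However, the proof of Lemma~\ref{Ldual} only has to exclude solutions of \eqref{Robin} that are nonnegative on $\Gamma$, and $\phi$ changes sign. So Robinson's constraint qualification holds.

The critical cone is the line spanned by $(\phi,\phi/|x|)$. The multiplier $\vartheta=0$, $e=(\chi_{\Gamma^-},0)$ gives $Q_\mu=\frac1{45}\int_\Gamma u^2$. Hence \eqref{SOC} holds, and by the first part of the proof of Lemma~\ref{Lgrowth} we have quadratic growth on a closed ball $\bar B(0,R)$.

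Put $F_n=\bigcup_{j\ge n}E_j$. Let $v_n=-6\varepsilon_n(\chi_{F_n}-|F_n|/|\Gamma^+|)$ on $\Gamma^+$ and $v_n=0$ on $\Gamma^-$. Since $\|v_n\|_2=o(\varepsilon_n)$, there is a harmonic function $y=3\varepsilon_n\phi+o(\varepsilon_n)$, with remainder in $Y$, for which $v=v_n$. For large $n$ the corresponding point is feasible, for the following reasons:
\begin{itemize}
\item on $F_n$ we have $v_n+|y|=(-3+o(1))\varepsilon_n$;
\item on $\Gamma^+\setminus F_n$ we have $v_n-y^2=(-3+o(1))\varepsilon_n^2$;
\item outside $F_n$ we have $y<\varepsilon_n^{2/3}\le\omega$.
\end{itemize}
Because $\int_\Gamma|x|^{-2}ds<2|\Gamma^+|$, its cost is less than $\frac15|\Gamma^+|\varepsilon_n^2$.

Let $z_n$ minimize $J$ among the feasible points in $\bar B(0,R)$ whose state has mean at least $\varepsilon_n/2$ on $\Gamma^+$. Then $J(z_n)<\frac15|\Gamma^+|\varepsilon_n^2$, and quadratic growth gives $\|z_n\|_Z=O(\varepsilon_n)$. Suppose that the mean equals $\varepsilon_n/2$ along a subsequence. Weak limits of $z_n/\varepsilon_n$ are critical directions, so $y_n/\varepsilon_n\to\phi/2$ uniformly along it. The constraints then give
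\[
J(z_n)\ge\int_{\Gamma^+}\big(\max\{y_n-\omega,0\}-y_n^2\big)ds\ge\Big(\frac12-\frac14+o(1)\Big)|\Gamma^+|\varepsilon_n^2,
\]
a contradiction. So for large $n$ neither of the two added restrictions is active at $z_n$. Thus the points $z_n\ne0$ are local solutions of the unperturbed problem, and they converge to $\bar z$. Estimate \eqref{Est1} fails already for $\pi=\bar\pi$.
\end{example}

\end{document}
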